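# Sketched ridgeless regression in the worst case: The limits of downsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Downsampling can remove the double descent peak of ridgeless least squares. For features built from independent coordinates, Chen, Zeng, Yang and Sun (2023) computed the risk after sketching and showed that, in the overparameterized regime, it does not depend on the sketch. This paper determines how much of that theory survives for arbitrary feature distributions of fixed norm. We work in the proportional regime $m\asymp n\asymp p$, with isotropic random coefficients and sketches drawn independently of the data.

For isotropic features we find the exact minimax limit, in probability, of the prediction risk. It is the known overparameterized formula with the Marchenko–Pastur law replaced by the Poisson law. One explicit distribution forces this risk on every sketch, while Gaussian and Haar sketches guarantee it for every distribution. It is finite if and only if $\lim m/p<1-e^{-\lim n/p}$. Sketches are no longer equivalent: subsampling has infinite worst-case risk at every proportional size, whereas mixing a constant number of observations per row comes within any prescribed tolerance of the optimum, with any prescribed confidence. For well-conditioned correlated features, we obtain the exact threshold and the exact minimax estimation risk.

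## 1 Introduction

A sketch replaces a large dataset by a few linear combinations of its observations. It is usually drawn before the data are seen, so one would like guarantees that hold for whichever features arrive.

This paper studies such guarantees in the linear model
$$Y=X\beta+E,$$
where $X\in\mathbb R^{n\times p}$ has i.i.d. rows $x_1,\dots,x_n$, the signal has strength $\alpha^2=\mathbb E\|\beta\|^2$, and the noise has variance $\sigma^2$. For a sketching matrix $S\in\mathbb R^{m\times n}$, the sketched ridgeless estimator is
$$\hat\beta^S=(SX)^+SY .$$

Chen et al. (2023) showed that sketching acts as a regularizer. If the features have i.i.d. standardized coordinates and $m/p\to\gamma<1$, then every sketch in their class has limiting prediction risk
$$\alpha^2(1-\gamma)+\sigma^2\frac{\gamma}{1-\gamma}. \tag{1}$$
Tuning $\gamma$ removes the peak at $n=p$. Discarding observations does this as well as a dense random projection, and the discarded observations play no role in (1).

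Trigonometric, categorical and clustered features do not have independent coordinates, even when they are isotropic. This leads to the following questions:

> *What can downsampling guarantee for all feature distributions? Which sketches deliver that guarantee?*

We answer both for features with $\|x\|^2=p$, isotropic random $\beta$, and sketches independent of the data, as $p/n\to\phi\in(0,\infty)$. Our contributions are as follows.

1. First, we construct one isotropic distribution on which every sketch has risk at least an explicit curve $r(\gamma)$, defined through the Poisson law. This curve lies strictly above (1) and is infinite for $\gamma\ge1-e^{-1/\phi}$. The bound assumes nothing about the spectrum or structure of the sketch.
2. Second, we show that Gaussian and Haar sketches guarantee $r(\gamma)$ for all isotropic distributions of fixed norm. Hence $r$ is the exact minimax risk, and it yields the minimax sketching size.
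3. Third, we separate the sketches. In the worst case, tuned subsampling does no better than the null estimator. A constant number of nonzeros per row suffices to approach $r(\gamma)$, where the constant depends on the tolerance and confidence but not on the dimension.
4. Fourth, for covariances with eigenvalues bounded above and below, we find the exact critical sketching size and the exact minimax estimation risk. The minimax prediction risk is then determined up to the condition number.

### 1.1 Related work

**Exact risks after sketching.** Dobriban and Liu (2019) treated the underparameterized regime, and Chen et al. (2023) treated both regimes. Wu and Sun (2023) extended the equivalence of sketches to diagonal multipliers, again for features built from independent coordinates.

For general data matrices, deterministic equivalents are known when the sketch is sub-Gaussian, has i.i.d. entries, or is asymptotically free from the data (Dereziński et al., 2020; LeJeune et al., 2024; Du and Patil, 2024). The form of our self-consistent equation comes from this literature. Those results evaluate a given kind of sketch on a given spectrum. They neither identify the worst distribution nor exclude better sketches outside their class.

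**Optimality and lower bounds.** The closest minimax result is due to Epperly and Webber (2026). They prove that Haar sketches are optimal for the residual error when $m$ exceeds the rank, and for low-rank approximation. Their adversary may choose any matrix of a given rank. Ours must use i.i.d. rows, so it cannot rotate the observations to make every sketch behave like a Haar sketch.

Holzmüller (2021) and Mourtada (2022) give lower bounds for unsketched least squares that hold for all nondegenerate designs, and thus concern the best case. We study the worst case.

**Sparse sketches.** At proportional size, sketches of constant sparsity fail to keep the least singular value bounded below on every subspace, under a mild structural assumption (Huang et al., 2026). Our sparse result does not rely on such a bound.

**Techniques.** The upper bounds use the matrix Laplace transform (Ahlswede and Winter, 2002; Tropp, 2012), leave-one-out identities (Silverstein and Bai, 1995), and a row-by-row potential in the spirit of Srivastava and Vershynin (2013). The lower bound adapts the cavity method for sparse matrices (Bordenave and Lelarge, 2010). For an arbitrary sketch, the cavity distribution satisfies no usable fixed-point equation. Our main step is an inequality that holds for all such distributions at once.

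**Paper overview.** Section 2 fixes the setting. Sections 3 and 4 treat isotropic and correlated features. Section 5 gives the sparse procedure, Section 6 gives two extensions, and Section 7 concludes. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Sketching matrix

**Definition 2.1 (Oblivious sketch).** An oblivious sketch of size $m$ is a random or deterministic matrix $S$ with $n$ columns and rank $m$ that is independent of $(X,\beta,E)$.

The estimator depends on $S$ only through $S^\top S$, so we may take $S$ to have $m$ rows. A *Gaussian* sketch has i.i.d. $\mathcal N(0,1/n)$ entries. A *Haar* sketch has uniformly distributed orthonormal rows. A *subsampling* sketch has one nonzero entry per row. This covers weighted sampling and sampling with replacement, with $m$ the number of distinct observations.

### 2.2 Out-of-sample prediction risk

Let $\Sigma$ be the feature covariance. The prediction and estimation risks are
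$$R_{(S,X)}=\mathbb E\big[\|\Sigma^{1/2}(\hat\beta^S-\beta)\|^2\,\big|\,S,X\big],\qquad L_{(S,X)}=\mathbb E\big[\|\hat\beta^S-\beta\|^2\,\big|\,S,X\big].$$
They coincide when $\Sigma=I_p$. We write $\mathrm{SNR}=\alpha/\sigma$. Throughout, $p/n\to\phi\in(0,\infty)$.

### 2.3 Assumptions

The following assumptions are in force unless stated otherwise.

**Assumption 1 (Covariance).** We have $\operatorname{tr}\Sigma=p$. The eigenvalues $\lambda_1,\dots,\lambda_p$ of $\Sigma$ lie in a fixed interval $[C_0,C_1]\subset(0,\infty)$, and their empirical distribution converges weakly to $H$.

**Assumption 2 (Normalized features).** The $x_i$ are i.i.d. from some $P\in\mathcal P(\Sigma)$, the class of distributions with mean zero, covariance $\Sigma$, and $\|x\|^2=p$ almost surely.

**Assumption 3 (Random $\beta$ and noise).** The variables $\beta,E,X$ are independent. Both $\beta$ and $E$ are centered, with covariances $\alpha^2I_p/p$ and $\sigma^2I_n$, where $\alpha,\sigma>0$.

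The class $\mathcal P(I_p)$ contains Rademacher features, for which (1) holds. Some control of the norm is needed, since an isotropic vector can be arbitrarily short with probability close to one. Section 6.1 relaxes the normalization. We write $\mathbb P_P$ for probability when the features have law $P$.

## 3 A warm-up case: Isotropic features

We begin with two facts that hold for every $\Sigma$. Let $K=XX^\top/p$.

**Lemma 3.1.**

(i) We have $L_{(S,X)}\ge\alpha^2(1-\operatorname{rank}(SX)/p)$. If $A=SKS^\top\in\mathbb R^{m\times m}$ is invertible, then
$$L_{(S,X)}=\alpha^2\Big(1-\frac mp\Big)+\frac{\sigma^2}{p}\operatorname{tr}(S^\top A^{-1}S),$$
which depends on $S$ only through its row space.

(ii) If $\operatorname{rank}(SX')<\operatorname{rank}(SX)$ for some matrix $X'$, then $L_{(S,X)}\ge\sigma^2/\|X-X'\|_2^2$.

### 3.1 Limiting risks

Let $\Sigma=I_p$, and let $N$ be Poisson with mean $1/\phi$. The function
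$$g(\tau)=\mathbb E\,\frac{\tau N}{1+\tau N},\qquad\tau\ge0,$$
increases from $0$ to $\gamma_c:=\mathbb P(N\ge1)=1-e^{-1/\phi}$. For $0\le\gamma<\gamma_c$, let $\tau(\gamma)$ solve $g(\tau)=\gamma$, and put
$$v(\gamma)=(\phi^{-1}-\gamma)\,\tau(\gamma),\qquad r(\gamma)=\alpha^2(1-\gamma)+\sigma^2v(\gamma). \tag{2}$$
For $\gamma\ge\gamma_c$, put $v(\gamma)=r(\gamma)=\infty$.

**Lemma 3.2.** The function $v$ is increasing and strictly convex on $[0,\gamma_c)$. It satisfies $v(0)=0$, $v'(0)=1$, and $v(\gamma)\to\infty$ as $\gamma\uparrow\gamma_c$.

**Theorem 3.3 (Minimax risk).** Let $\Sigma=I_p$ and $m/p\to\gamma>0$.

(i) There is a distribution $P^*\in\mathcal P(I_p)$, depending only on $p$, such that for every sequence of oblivious sketches of size $m$ and every $t<r(\gamma)$,
$$\mathbb P_{P^*}\big(R_{(S,X)}\ge t\big)\to1 .$$

(ii) If $\gamma<\gamma_c$ and $S$ is Gaussian or Haar, then for every $t>r(\gamma)$,
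$$\sup_{P\in\mathcal P(I_p)}\mathbb P_P\big(R_{(S,X)}>t\big)\to0 .$$

To compare with (1), give $N$ the limiting spectral law of $X^\top X/p$ for i.i.d. entries. This is the Marchenko–Pastur, or free Poisson, law. It satisfies $\tau(\phi^{-1}-g)(1-g)=g$, and (2) becomes (1). Passing from independent coordinates to the worst case thus replaces the free Poisson law by the classical one.

For example, at $\phi=1$ and $\gamma=1/2$, the variance rises from $\sigma^2$ to about $1.41\sigma^2$. It is infinite for all $\gamma\ge1-1/e\approx0.632$.

The choice of sketch now matters as well.

**Theorem 3.4 (Failure of subsampling).** Let $\Sigma=I_p$, and let $S_m$ be oblivious subsampling sketches of sizes $m=1,\dots,n$.

(i) Under $P^*$, we have $\min_{m\ge p^{2/3}}R_{(S_m,X)}\to\infty$ in probability, and $\min_mR_{(S_m,X)}\ge\alpha^2-o_P(1)$.

(ii) Let $p$ be even and $x=\sqrt2\,(\cos k\theta,\sin k\theta)_{k=1}^{p/2}$, with $\theta$ uniform on the circle. This law belongs to $\mathcal P(I_p)$. Under it, $R_{(S_m,X)}\to\infty$ in probability whenever $m/p\to\gamma\in(0,1)$.

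Part (ii) rests on the classical instability of interpolation at nearby nodes. By Theorem 3.3, a Gaussian sketch of the same data has bounded risk for all $\gamma<\gamma_c$.

### 3.2 Optimal sketching size

**Corollary 3.5.** Let $\Sigma=I_p$, let $\gamma^*$ minimize $r$, and put $r^*=r(\gamma^*)$.

(a) For $0<\gamma<1$, we have $v(\gamma)>\gamma/(1-\gamma)$.

(b) If $\mathrm{SNR}\le1$, then $\gamma^*=0$ and $r^*=\alpha^2$.

(c) If $\mathrm{SNR}>1$, then $\gamma^*$ is the unique solution of $v'(\gamma)=\mathrm{SNR}^2$, and
$$2\alpha\sigma-\sigma^2<r^*<\alpha^2,\qquad\lim_{\phi\to0}r^*=2\alpha\sigma-\sigma^2 .$$

Since $1/\phi>\gamma_c$, the full-sample estimator has infinite worst-case risk at every aspect ratio. The size that is optimal for independent coordinates can also be unsafe. At $\phi=1$ and $\mathrm{SNR}=3$ it is $2p/3$, which exceeds $\gamma_cp$.

## 4 Correlated features

For general $\Sigma$, draw $\lambda\sim H$ and let $N$ be Poisson with mean $\lambda/\phi$. Define $g,v,r$ as before, now with
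$$\gamma_c=\mathbb P(N\ge1)=1-\int e^{-\lambda/\phi}\,dH(\lambda).$$
Lemma 3.2 remains valid.

### 4.1 Lower bound

Let $(a_1,\dots,a_p)$ be Dirichlet with parameters $\lambda_j/p^4$, and let $\xi_1,\dots,\xi_p$ be independent random signs. In an eigenbasis of $\Sigma$, define $P^*$ as the law of
$$x=\sqrt p\,\big(\xi_1\sqrt{a_1},\dots,\xi_p\sqrt{a_p}\big).$$
Then $P^*\in\mathcal P(\Sigma)$. It has a density on the sphere, but a typical draw lies very close to a coordinate axis.

**Theorem 4.1.** Let $S_1,\dots,S_n$ be sketches of sizes $1,\dots,n$, jointly independent of the data. For all $\eta,T>0$,
$$\mathbb P_{P^*}\Big(L_{(S_m,X)}\ge\min\{r(m/p),T\}-\eta\ \text{ for all }m\Big)\to1 .$$

The proof assigns each observation a number measuring how strongly the sketch fits it. Both the sketching size and a regularized variance are asymptotically determined by the distribution of these numbers. We then show that, at a given size, equal numbers minimize the variance.

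### 4.2 Upper bound

**Theorem 4.2.** Let $m/p\to\gamma\in(0,\gamma_c)$, and let $S$ be Gaussian or Haar. For every $t>r(\gamma)$,
$$\sup_{P\in\mathcal P(\Sigma)}\mathbb P_P\big(L_{(S,X)}>t\big)\to0 .$$

Thus $r(\gamma)$ is the exact minimax estimation risk. Because $C_0L_{(S,X)}\le R_{(S,X)}\le C_1L_{(S,X)}$, the minimax prediction risk lies between $C_0r(\gamma)$ and $C_1r(\gamma)$. In particular, it is finite if and only if $\gamma<\gamma_c$.

## 5 A practical procedure

Applying a dense sketch directly costs $O(mnp)$ operations, and subsampling is unsafe. One may therefore ask:

> *How many observations must each row of the sketch combine?*

An *$s$-sparse sketch* has $m$ independent rows distributed as
$$w=\frac1{\sqrt s}\sum_{l=1}^s\zeta_le_{j_l},$$
where the $\zeta_l$ are standard Gaussian, the $j_l$ are uniform on $\{1,\dots,n\}$, and all are independent. Forming $(SX,SY)$ costs $O(smp)$ operations.

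**Theorem 5.1.** Let $m/p\to\gamma\in(0,\gamma_c)$. For every $t>r(\gamma)$ and $\eta>0$, there is a constant $s_0$, independent of the dimension, such that for each fixed $s\ge s_0$ the $s$-sparse sketch satisfies
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P(\Sigma)}\mathbb P_P\big(L_{(S,X)}>t\big)\le\eta .$$

A nearly minimax sketch can therefore be applied in time linear in the size of the data. We do not claim that the failure probability tends to zero at fixed $s$.

## 6 Extensions

### 6.1 Features of random norm

**Proposition 6.1.** Fix a sequence $k_p\to1$. Theorem 4.2 holds uniformly over all centered distributions with covariance $\Sigma$ and
$$\mathbb E\big[\|x\|^2xx^\top\big]\preceq k_p\,p\,\Sigma . \tag{3}$$

For $k_p\ge1$ this class contains $\mathcal P(\Sigma)$, so the minimax risk is unchanged. Condition (3) also covers $x=\Sigma^{1/2}z$, where $z$ has i.i.d. standardized entries with bounded fourth moment $\nu_4$. Indeed,
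$$\mathbb E[(z^\top\Sigma z)zz^\top]=pI_p+2\Sigma+(\nu_4-3)\operatorname{diag}\Sigma .$$

### 6.2 Comparison with ridge regression

Chen et al. (2023) ask how downsampling compares with ridge regression. In the worst case, the gap is unbounded.

**Proposition 6.2.** Uniformly over $\mathcal P(I_p)$, the estimator $(X^\top X+p\,\mathrm{SNR}^{-2}I_p)^{-1}X^\top Y$ has prediction risk at most $\alpha^2e^{-1/\phi}+2\sigma^2\phi+o_P(1)$.

This bound tends to zero with $\phi$. For $\mathrm{SNR}>1$, the minimax risk of downsampling stays above $2\alpha\sigma-\sigma^2$ for every fixed $\phi>0$.

## 7 Conclusions and Discussions

Downsampling stabilizes ridgeless regression without any independence among the coordinates of normalized features. Its exact guarantee is the Poisson curve (2), and no oblivious sketch improves on it. Attaining the guarantee requires mixing observations, and a constant amount of mixing comes arbitrarily close.

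Two questions remain open. The first is the exact minimax prediction risk for $\Sigma\ne I_p$. The second is the smallest row sparsity that gives finite worst-case risk.

# Appendix

**Overview.** Appendix A proves the results of Section 3, using those of Section 4 and Lemma B.1. Appendix B proves the lower bound. Appendix C proves the upper bounds and the extensions. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms.

## A Proofs for isotropic features

### A.1 Proof of Lemma 3.1

Let $B=(SX)^+S$. Then $BX$ is the orthogonal projection onto the row space of $SX$, so
$$L_{(S,X)}=\alpha^2\big(1-\operatorname{rank}(SX)/p\big)+\sigma^2\|B\|_F^2 .$$
If $A$ is invertible, then $B^\top B=S^\top A^{-1}S/p$. This matrix is unchanged when $S$ is multiplied on the left by an invertible matrix, which proves (i).

In (ii), $\operatorname{rank}(BX')<\operatorname{rank}(BX)$. So some unit vector $h$ satisfies $BXh=h$ and $BX'h=0$. Hence $1\le\|B\|_2\|X-X'\|_2$. ∎

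### A.2 Proof of Lemma 3.2

We treat general $H$. Since $\mathbb EN=1/\phi>\gamma_c$, we have $v\to\infty$ at $\gamma_c$. At $\gamma=g(\tau)$,
$$v'(\gamma)=\frac{\phi^{-1}-g}{g'}-\tau,\qquad\frac{d}{d\tau}v'(g(\tau))=\frac{(\phi^{-1}-g)(-g'')}{(g')^2}-2 .$$
The first identity gives $v'(0)=1$. By Cauchy–Schwarz,
$$(g')^2=\Big(\mathbb E\frac N{(1+\tau N)^2}\Big)^2\le\mathbb E\frac{1_{\{N\ge1\}}}{1+\tau N}\cdot\mathbb E\frac{N^2}{(1+\tau N)^3}=\frac{(\gamma_c-g)(-g'')}2 .$$
Thus $v'$ is strictly increasing. ∎

### A.3 Proofs of Theorem 3.3 and Corollary 3.5

Theorem 3.3 is the case $\Sigma=I_p$ of Theorems 4.1 and 4.2, because $\min\{r,T\}$ is continuous.

For the corollary, let $Z=1/(1+\tau N)$ with $\tau=\tau(\gamma)>0$, so that $\mathbb EZ=1-\gamma$. The identity $\mathbb E[Nf(N)]=\phi^{-1}\mathbb Ef(N+1)$ and Jensen's inequality give
$$\gamma=\phi^{-1}\,\mathbb E\frac{\tau Z}{1+\tau Z}<\phi^{-1}\frac{\tau(1-\gamma)}{1+\tau(1-\gamma)} .$$
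Rearranging proves (a). Lemma 3.2 gives (b), the equation for $\gamma^*$, and $r^*<\alpha^2$ in (c). For $\mathrm{SNR}>1$, the minimum of (1) is $2\alpha\sigma-\sigma^2$, so (a) gives the lower bound.

As $\phi\to0$, we have $\phi N\to1$ in probability, so $g(\phi t)\to t/(1+t)$ for each $t$. Hence $v(\gamma)\to\gamma/(1-\gamma)$ for each $\gamma<1$, which gives the limit of $r^*$. ∎

### A.4 Proof of Theorem 3.4

(i) Take $X_0$ from Lemma B.1 below. For $p^{2/3}\le m<p$, the $m$ selected rows of $X_0$ lie on distinct axes with probability at most $e^{-m(m-1)/(2p)}$. By a union bound, with probability tending to one,
$$\operatorname{rank}(S_mX_0)<m=\operatorname{rank}(S_mX)\quad\text{for all these }m.$$
For $m\ge p$, we have $\operatorname{rank}(S_mX)\ge p-1>\operatorname{rank}X_0$ with probability tending to one. In both cases, apply Lemma 3.1(ii) with $X'=\sqrt pX_0$. For $m<p^{2/3}$, use the first bound in Lemma 3.1(i).

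(ii) Membership in $\mathcal P(I_p)$ follows from orthogonality of the trigonometric system. A nonzero trigonometric polynomial has finitely many zeros, so $\operatorname{rank}(S_mX)=m$ almost surely.

Cut the circle into $\lceil p^{7/4}\rceil$ equal arcs. By the same collision bound, two selected angles $\theta,\theta'$ share an arc with probability tending to one. Then
$$\|x(\theta)-x(\theta')\|^2\le p^3|\theta-\theta'|^2=O(p^{-1/2}).$$
Replace one of these rows by the other to obtain $X'$, and apply Lemma 3.1(ii). ∎

## B Proof of the lower bound

### B.1 Reduction to signed coordinate vectors

Let $X_0$ have i.i.d. rows $\pm e_J^\top$, where $\mathbb P(J=j)=\lambda_j/p$ and the sign is fair and independent of $J$. *Cell $j$* is the set of observations with $J=j$. Put $K_0=X_0X_0^\top$. This matrix is block diagonal over the cells, and its norm is the largest cell size.

**Lemma B.1.** Under $P^*$, one can couple $X$ and $X_0$ so that $\|X-\sqrt pX_0\|_F\to0$ and $\|K-K_0\|_2\to0$ in probability. Moreover, $\operatorname{rank}(X_0)/p\to\gamma_c$ in probability. Every oblivious sketch of size $m$ satisfies $\operatorname{rank}(SX)\ge\min\{m,p-1\}$ almost surely.

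*Proof.* Given the Dirichlet vector $a$, draw $J=j$ with probability $a_j$, and use the row $\xi_Je_J^\top$. The Dirichlet parameters sum to $p^{-3}$, so $\mathbb Ea_J=\sum_j\mathbb Ea_j^2\ge(1+p^{-3})^{-1}$. Therefore
$$\mathbb E\|x/\sqrt p-\xi_Je_J\|^2=2\,\mathbb E(1-\sqrt{a_J})\le2p^{-3},$$
and $\mathbb E\|X-\sqrt pX_0\|_F^2\le2n/p^2$. Also $\|K-K_0\|_2\le2\sqrt{n/p}\,\|X-\sqrt pX_0\|_F$.

The rank of $X_0$ is the number of nonempty cells. Its mean is $(\gamma_c+o(1))p$, and changing one row changes it by at most one. So it concentrates.

Finally, choose $k=\min\{m,p-1\}$ independent columns of $S$. Set the corresponding features to $\sqrt pe_1,\dots,\sqrt pe_k$ and all others to $\sqrt pe_p$. At this point, some $k\times k$ minor of $SX$ is nonzero. The minor is real analytic on a connected product of spheres, so its zero set is null. The claim follows because $P^*$ has a density. ∎

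### B.2 A representation for every sketch

For a compactly supported probability measure $\pi$ on $[0,\infty)$, let $t_1,t_2,\dots$ be i.i.d. from $\pi$ and independent of $N$. With $\Theta=\sum_{l\le N}t_l$, define
$$\Gamma(\pi)=\mathbb E\frac{\Theta}{1+\Theta},\qquad\Phi(\pi)=\mathbb E\Big[\Theta-\frac{\sum_{l\le N}t_l^2}{1+\Theta}\Big].$$

**Lemma B.2.** Fix $z>0$. Let $V\in\mathbb R^{m\times n}$ be deterministic with orthonormal rows, and put $W=p^{-1}\operatorname{tr}(VK_0V^\top+zI)^{-1}$. There is a random probability measure $\pi$ on $[0,1/z]$ such that
$$\mathbb EW=\mathbb E\Phi(\pi)+o(1),\qquad\frac mp-z\,\mathbb EW=\mathbb E\Gamma(\pi)+o(1),$$
uniformly in $m$ and $V$.

*Proof.* For $B\succeq0$, let $Q(B)=V^\top(VBV^\top+zI)^{-1}V$. Then $0\preceq Q(B)\preceq I/z$ and
$$Q(B)-Q(B')=Q(B)(B'-B)Q(B'). \tag{4}$$
Also $\operatorname{tr}Q(K_0)=pW$ and $\operatorname{tr}(Q(K_0)K_0)=m-zpW$.

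*Step 1: Resampling one cell.* Let $\tilde X$ be a copy of $X_0$, with Gram matrix $\tilde K$ and largest cell size $\ell$. Cell sizes have bounded sixth moments, so $\mathbb E\ell^6=O(p)$ and $\mathbb E\ell^3=O(\sqrt p)$. Let $\tilde K^{(i)}$ be $\tilde K$ with row and column $i$ set to zero. Define
$$h^{(i)}=Q(\tilde K^{(i)})e_i,\qquad\tilde t_i=h^{(i)}_i,\qquad\pi=\frac1n\sum_{i=1}^n\delta_{\tilde t_i}.$$

Draw $j$ uniformly from $\{1,\dots,p\}$ and modify $\tilde X$ in two stages, keeping all signs.

1. Reassign each member of cell $j$ independently, according to the law of $J$ given $J\ne j$.
2. Form a set $\mathcal I$ by including each observation independently with probability $\lambda_j/p$. Move $\mathcal I$ to cell $j$.

Given $j$, the result has the law of $X_0$, and we call it $X_0$. Let $c$ be its $j$th column, and put $K'=K_0-cc^\top$. Since $j$ is uniform and independent of $X_0$,
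$$\mathbb EW=\mathbb E\sum_{i\in\mathcal I}Q(K_0)_{ii},\qquad\frac mp-z\,\mathbb EW=\mathbb E\,c^\top Q(K_0)c. \tag{5}$$

*Step 2: The block on $\mathcal I$ is nearly diagonal.* Let $\Delta_i$ be the union of the following cells of $\tilde X$: cell $j$, the cells receiving a reassigned observation, and the cells meeting $\mathcal I\setminus\{i\}$.

Given $\tilde X$, any fixed observation lies in $\Delta_i$ with probability at most $C\ell/p$. Given $(\tilde X,j)$, the set $\Delta_i$ is independent of the event $\{i\in\mathcal I\}$, which has probability at most $C_1/p$.

If $i\in\mathcal I$, then $\tilde K^{(i)}-K'$ is supported on $\Delta_i\times\Delta_i$ and has norm at most $2\ell$. By (4),
$$\|Q(K')e_i-h^{(i)}\|\le(2\ell/z)\,\|h^{(i)}_{\Delta_i}\| .$$
Let $F$ be the $\mathcal I\times\mathcal I$ block of $Q(K')$. Since $\mathcal I\setminus\{i\}\subset\Delta_i$ and $\|h^{(i)}\|\le1/z$,
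$$\begin{aligned}\mathbb E\|F-\operatorname{diag}(\tilde t_i)_{i\in\mathcal I}\|_F^2&\le\mathbb E\sum_{i\in\mathcal I}(1+2\ell/z)^2\|h^{(i)}_{\Delta_i}\|^2\\&\le\frac{C_1n}p\,\mathbb E\Big[(1+2\ell/z)^2\frac{C\ell}{pz^2}\Big]=O(p^{-1/2}).\end{aligned} \tag{6}$$

*Step 3: Passing to the limit.* View $c$ as a sign vector indexed by $\mathcal I$. The Sherman–Morrison formula gives
$$\sum_{i\in\mathcal I}Q(K_0)_{ii}=\operatorname{tr}F-\frac{\|Fc\|^2}{1+c^\top Fc},\qquad c^\top Q(K_0)c=\frac{c^\top Fc}{1+c^\top Fc}.$$
On $\{0\preceq F\preceq I/z\}$, these expressions lie in $[0,|\mathcal I|/z]$ and $[0,1]$, respectively. They are uniformly continuous when $|\mathcal I|$ is bounded, and $\mathbb E|\mathcal I|^2=O(1)$. So by (6) we may replace $F$ by $\operatorname{diag}(\tilde t_i)_{i\in\mathcal I}$ in (5), at cost $o(1)$.

The set $\mathcal I$ is independent of $\tilde X$, and $|\mathcal I|$ converges in total variation to $N$. Given $|\mathcal I|=k$, its values $\tilde t_i$ in random order form a sample without replacement. This is within total variation $k^2/n$ of $k$ independent draws from $\pi$. Both formulas follow, and none of the error bounds depends on $V$ or $m$. ∎

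### B.3 The extremal inequality

**Lemma B.3.** Every compactly supported probability measure $\pi$ on $[0,\infty)$ satisfies $\Phi(\pi)\ge v(\Gamma(\pi))$.

*Proof.* The case $\pi=\delta_0$ is trivial. Otherwise $0<\Gamma(\pi)<\gamma_c$, and we choose $\tau>0$ with $g(\tau)=\Gamma(\pi)$. Directly,
$$\Gamma(\delta_\tau)=g(\tau),\qquad\Phi(\delta_\tau)=\tau(\phi^{-1}-g(\tau))=v(\Gamma(\pi)).$$
We must show that $\Phi(\pi)\ge\Phi(\delta_\tau)$.

*Step 1: Integral formulas.* Put
$$u(y)=\int(1-e^{-yt})\,d\pi(t),\qquad G_k(u)=\int(\lambda/\phi)^ke^{-\lambda u/\phi}\,dH(\lambda).$$
The Poisson factorial moments give
$$\mathbb E[\Theta e^{-y\Theta}]=G_1(u)u',\qquad\mathbb E\Big[\sum_{l\ne l'}t_lt_{l'}e^{-y\Theta}\Big]=G_2(u)(u')^2 .$$
Now $\Phi-\Gamma=\mathbb E[\sum_{l\ne l'}t_lt_{l'}/(1+\Theta)]$ and $(1+\Theta)^{-1}=\int_0^\infty e^{-y(1+\Theta)}dy$. Hence
$$\Gamma(\pi)=\int_0^\infty e^{-y}G_1(u)u'\,dy,\qquad\Phi(\pi)-\Gamma(\pi)=\int_0^\infty e^{-y}G_2(u)(u')^2\,dy .$$

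The function $u$ is strictly increasing. Define $\chi$ on $[0,1]$ by $\chi(u(y))=e^{-y}$, and by $\chi=0$ outside the range of $u$. For $\delta_\tau$, this function is $\chi_0(u)=(1-u)^{1/\tau}$. The equality $\Gamma(\pi)=\Gamma(\delta_\tau)$ becomes
$$\int_0^1G_1(\chi-\chi_0)\,du=0. \tag{7}$$

*Step 2: Linearization.* Let $h(u)=\tau(1-u)$. Use $(u')^2\ge2hu'-h^2$, and integrate the term $e^{-y}G_2h^2$ by parts. This gives
$$\Phi(\pi)-\Gamma(\pi)\ge\int_0^1\omega\chi\,du-\tau^2G_2(0),\qquad\omega=2(1+\tau)G_2h+G_3h^2 .$$
For $\delta_\tau$ we have $u'=h(u)$, so equality holds. Subtracting,
$$\Phi(\pi)-\Phi(\delta_\tau)\ge\int_0^1\omega(\chi-\chi_0)\,du. \tag{8}$$

*Step 3: A single crossing.* The inequality $\chi(u(y))\ge\chi_0(u(y))$ is equivalent to
$$\tau y+\log\int e^{-yt}\,d\pi(t)\le0 .$$
The left side is convex in $y$ and vanishes at zero. So there is $u_*\in[0,1]$ such that $\chi\ge\chi_0$ on $[0,u_*)$ and $\chi\le\chi_0$ on $(u_*,1]$.

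The ratios $G_2/G_1$ and $G_3/G_1$ are the first two moments of $\lambda/\phi$ under the law proportional to $\lambda e^{-\lambda u/\phi}dH$. Their derivatives in $u$ are negatives of covariances of increasing functions, so both ratios are nonincreasing. Therefore $\omega/G_1$ is nonincreasing. By (7), the right side of (8) equals
$$\int_0^1\Big(\frac{\omega(u)}{G_1(u)}-\frac{\omega(u_*)}{G_1(u_*)}\Big)G_1(u)\big(\chi(u)-\chi_0(u)\big)\,du .$$
The integrand is nonnegative. ∎

### B.4 Proof of Theorem 4.1

Condition on the sketches. With probability tending to one, all $m\ge p$ satisfy $\operatorname{rank}(S_mX)\ge p-1>\operatorname{rank}X_0$. For these sizes, Lemmas 3.1(ii) and B.1 give the common lower bound $\sigma^2/\|X-\sqrt pX_0\|_2^2$, which tends to infinity in probability.

For $m<p$, the matrix $S_mKS_m^\top$ is almost surely invertible. Let $V_m$ have orthonormal rows spanning the row space of $S_m$. Fix $z>0$ and define $W_m$ as in Lemma B.2. With probability tending to one, $K\preceq K_0+zI$, and then
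$$L_{(S_m,X)}\ge\alpha^2(1-m/p)+\sigma^2W_m\quad\text{for all }m<p. \tag{9}$$

Changing one row of $X_0$ changes $K_0$ by a matrix of rank at most two. It therefore changes $W_m$ by at most $2/(zp)$. The bounded differences inequality and a union bound give $\max_m|W_m-\mathbb EW_m|\to0$ in probability.

Let $\bar v=\min\{v,T/\sigma^2\}$, extended by zero to negative arguments. By Lemma 3.2, it is nondecreasing and uniformly continuous. Lemma B.3 and the convexity of $v$ give $\mathbb E\Phi(\pi)\ge v(\mathbb E\Gamma(\pi))$. So Lemma B.2 yields
$$\mathbb EW_m\ge\bar v(m/p-z\,\mathbb EW_m)-o(1),$$
uniformly in $m$. Whether or not $\mathbb EW_m\le T/\sigma^2$, it follows that
$$\mathbb EW_m\ge\bar v(m/p-zT/\sigma^2)-o(1).$$
Choose $z$ small in terms of $\eta$ and $T$, and substitute into (9). ∎

## C Proofs of the upper bounds

### C.1 Comparison with the Poisson law

**Lemma C.1.** Fix $\tau>0$ and put $M=X^\top X/p$. Uniformly over distributions with covariance $\Sigma$ satisfying (3),
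$$\frac1p\operatorname{tr}\big[\tau K(I+\tau K)^{-1}\big]=1-\frac1p\operatorname{tr}(I+\tau M)^{-1}\ge g(\tau)-o_P(1).$$

*Proof.* For $t>0$, the function $f_t(\ell)=\int_0^te^{-y\ell}dy$ is convex and decreasing, and
$$e^{-txx^\top/p}=I-f_t(\|x\|^2/p)\,xx^\top/p .$$
Its tangent at $k_p$, together with (3), gives $\mathbb Ee^{-txx^\top/p}\preceq I-f_t(k_p)\Sigma/p$.

Lemma 3.4 of Tropp (2012) states that independent symmetric random matrices $Z_i$ satisfy $\mathbb E\operatorname{tr}\exp(\sum Z_i)\le\operatorname{tr}\exp(\sum\log\mathbb Ee^{Z_i})$. Using $\log B\preceq B-I$ and monotonicity of the trace exponential,
$$\frac1p\mathbb E\operatorname{tr}e^{-tM}\le\frac1p\sum_je^{-(n/p)f_t(k_p)\lambda_j}\longrightarrow\mathbb Ee^{-tN}.$$
Set $t=\tau y$ and integrate against $e^{-y}dy$. This proves the bound in expectation. Replacing one observation changes $\operatorname{tr}(I+\tau M)^{-1}$ by at most two, so bounded differences completes the proof. ∎

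### C.2 Negative moments for a sparse row

From now on, $\epsilon=n^{-2}$ and $U(D)=n^{-1}\sum_iD_{ii}^{-2}$.

**Lemma C.2.** Fix $c,\kappa>0$. There are $C$ and $s_1$, depending only on $c$ and $\kappa$, such that the following holds for $s\ge s_1$ and $n\ge n_1(s,c,\kappa)$. Suppose that
$$0\preceq D\preceq\kappa I_n,\qquad\operatorname{tr}D\ge cn,\qquad U(D)\le s,\qquad uu^\top\preceq D.$$
Let $w$ be an $s$-sparse row and $d=w^\top(D-uu^\top)w+\epsilon$. Then
$$\mathbb Ed^{-2}\le C,\qquad\mathbb E\Big(1+\frac{(u^\top w)^2}d\Big)^2\le1+\frac Cn .$$

*Proof.* Put $D'=D-uu^\top$. For $\Lambda\subset[s]=\{1,\dots,s\}$, let $w_\Lambda$ keep only the terms of $w$ with $l\in\Lambda$. Define
$$Z_\Lambda=\big(\mathbb E_\zeta(w_\Lambda^\top D'w_\Lambda+\epsilon)^{-4}\big)^{1/2}\le n^4,$$
which is a function of the indices $j_l$.

Adding an independent vector to a centered Gaussian vector cannot increase the probability of a symmetric convex set (Anderson, 1955). Hence $Z_\Lambda$ is nonincreasing in $\Lambda$. If $|\Lambda|=k\ge9$ and $(D'_{j_lj_{l'}})_{l,l'\in\Lambda}\succeq\mu I$, then the bound $\mathbb E(\chi_k^2)^{-4}\le Ck^{-4}$ gives
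$$Z_\Lambda\le C\big(s/(k\mu)\big)^2. \tag{10}$$

*Step 1: Random indices are nearly orthogonal.* If $hh^\top\preceq D$, call an index $i$ *close to $h$* when $h_i^2\ge D_{ii}/(4s)^2$. The $D_{ii}$ of close indices sum to at most $16s^2\kappa$. By Hölder's inequality, the number of close indices is at most
$$(16s^2\kappa)^{2/3}(ns)^{1/3}=O_s(n^{1/3}).$$

Consider the groups $\Lambda_1=\{2,\dots,16\}$ and $\Lambda_2=\{17,\dots,s\}$. *Reject* position $l$ if $j_l$ is close to $u$, or is close to $De_{j_{l'}}/\sqrt{D_{j_{l'}j_{l'}}}$ for an earlier $l'$ in the same group. Given the earlier indices, rejection has probability $O_s(n^{-2/3})$.

On the accepted positions of a group, rescale $D$ to have unit diagonal. Its off-diagonal entries, and the entries of the rescaled $u$, are at most $1/(4s)$ in absolute value. On these positions, therefore,
$$(D'_{j_lj_{l'}})\succeq\tfrac12\operatorname{diag}(D_{j_lj_l}). \tag{11}$$

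*Step 2: The two groups.* Fewer than nine positions of $\Lambda_1$ are accepted only if at least seven are rejected. This has probability $O_s(n^{-14/3})$. By (10) and (11),
$$\mathbb EZ_{\Lambda_1}\le Cs^2U(D)+O_s(n^{4-14/3})\le C's^3 .$$

At least a fraction $c/(2\kappa)$ of all indices satisfy $D_{ii}\ge c/2$. By Hoeffding's inequality, outside an event of probability $e^{-c's}+o(1)$, no position of $\Lambda_2$ is rejected and at least $cs/(8\kappa)$ of them have such indices. In that case $Z_{\Lambda_2}\le C$. The groups are independent, so
$$\mathbb EZ_{\Lambda_1\cup\Lambda_2}\le C+(e^{-c's}+o(1))C's^3\le C''. \tag{12}$$
This proves the first claim, since $\mathbb E_\zeta d^{-2}\le Z_{[s]}$.

*Step 3: The second claim.* Given the indices, $u^\top w$ is Gaussian with variance $\varsigma^2=s^{-1}\sum_lu_{j_l}^2\le\kappa$. By Cauchy–Schwarz,
$$\mathbb E_\zeta\Big[\frac{2(u^\top w)^2}d+\frac{(u^\top w)^4}{d^2}\Big]\le C\varsigma^2(1+Z_{[s]}).$$
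By symmetry among the positions, monotonicity of $Z_\Lambda$, and (12),
$$\mathbb E\big[\varsigma^2(1+Z_{[s]})\big]=\mathbb E\big[u_{j_1}^2(1+Z_{[s]})\big]\le\frac\kappa n\big(1+\mathbb EZ_{\Lambda_1\cup\Lambda_2}\big)\le\frac Cn .$$
This proves the second claim. ∎

### C.3 A fixed Gram matrix

**Lemma C.3.** Fix $\kappa,\tau,\theta,U_0,\eta>0$. Let $K$ be deterministic, with
$$0\preceq K\preceq\kappa I_n,\qquad\operatorname{tr}\big[\tau K(I+\tau K)^{-1}\big]\ge m+\theta n .$$
Suppose that either $S$ is Gaussian, or $U(K)\le U_0$ and $S$ is $s$-sparse with $s$ sufficiently large. For sufficiently large $n$, with probability at least $1-\eta$, the matrix $A=SKS^\top$ is invertible and
$$\operatorname{tr}(S^\top A^{-1}S)\le\tau(n-m)+\eta n .$$
The threshold for $s$ depends only on the five fixed constants. The threshold for $n$ depends only on these and $s$.

*Proof.* Constants $C$ below do not depend on $s$.

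*Step 1: Algebra.* Define
$$Q=S^\top(A+\epsilon I)^{-1}S,\qquad D=K-KQK,\qquad f(B)=\operatorname{tr}[B(I-QK)].$$
We have $0\preceq K^{1/2}QK^{1/2}\preceq I$. Thus $0\preceq D\preceq K$, and $0\le f(B)\le n\|B\|_2$ whenever $B\succeq0$ commutes with $K$. Also
$$QKQ\preceq Q,\qquad\operatorname{tr}(QK)=m-\epsilon\operatorname{tr}(A+\epsilon I)^{-1}.$$

Let $B_\tau=K(I+\tau K)^{-1}$. Since $\tau KB_\tau=K-B_\tau$,
$$\tau f(B_\tau)=\tau\operatorname{tr}B_\tau-\operatorname{tr}(QK)+\operatorname{tr}(B_\tau Q)\ge\theta n+\operatorname{tr}(B_\tau Q). \tag{13}$$
In particular, $\operatorname{tr}D=f(K)\ge f(B_\tau)\ge cn$ with $c=\theta/\tau$. This bound also holds when $S$ is replaced by any subset of its rows.

Let $w_j^\top$ be row $j$ of $S$, and let the subscript $-j$ denote its deletion. Put $d_j=w_j^\top D_{-j}w_j+\epsilon$. Block inversion gives
$$\big[(A+\epsilon I)^{-1}\big]_{jj}=\frac1{d_j},\qquad Q=\sum_{j=1}^m\frac{(I-Q_{-j}K)w_jw_j^\top}{d_j}. \tag{14}$$
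It also shows that $Q-Q_{-j}$ is positive semidefinite of rank at most one. Hence $D\preceq D_{-j}$, and $|f(B)-f_{-j}(B)|\le\|B\|_2$ for $B\in\{I,K,B_\tau\}$.

*Step 2: Controlling the denominators.* Consider the sparse case. Let $D^{(k)}$ be the matrix $D$ formed from the first $k$ rows. Adding a row $w$ gives
$$D^{(k+1)}=D^{(k)}-\frac{D^{(k)}ww^\top D^{(k)}}{w^\top D^{(k)}w+\epsilon}.$$
With $u=D^{(k)}e_i/\sqrt{D^{(k)}_{ii}}$, it follows that
$$\frac{D^{(k)}_{ii}}{D^{(k+1)}_{ii}}=1+\frac{(u^\top w)^2}{w^\top(D^{(k)}-uu^\top)w+\epsilon}.$$
By Lemma C.2, the process $(1+C/n)^{-k}U(D^{(k)})$, stopped when $U(D^{(k)})$ first exceeds $s$, is a supermartingale. So the event $\mathcal G=\{U(D)\le s\}$ has probability at least $1-e^CU_0/s$.

This event is contained in $\mathcal G_j=\{U(D_{-j})\le s\}$, which does not depend on $w_j$. Writing $\mathbb E_j$ for expectation over $w_j$, Lemma C.2 with $u=0$ gives
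$$\mathbb E_jd_j^{-2}\le C\quad\text{on }\mathcal G_j. \tag{15}$$

In the Gaussian case, let $\mathcal G$ and $\mathcal G_j$ be the whole space. The matrix $D_{-j}$ has at least $cn/(2\kappa)$ eigenvalues of size at least $c/2$, so (15) follows from chi-square moments.

*Step 3: A self-consistent equation.* For both sketches, $\mathbb Eww^\top=I/n$, and every fixed matrix $B$ satisfies
$$\operatorname{Var}(w^\top Bw)\le\nu\|B\|_F^2/n .$$
Here $\nu=2/n$ in the Gaussian case and $\nu=3/s+2/n$ in the sparse case. To check the latter, symmetrize $B$ and condition on the indices. The conditional mean has variance at most $\|B\|_F^2/(sn)$. The conditional variance has mean at most $2\|B\|_F^2(1/(sn)+1/n^2)$.

Let $q=\operatorname{tr}Q/n$ and $q_{-j}=\operatorname{tr}Q_{-j}/n\le q$. The relation $Q_{-j}KQ_{-j}\preceq Q_{-j}$ gives $\|I-Q_{-j}K\|_F^2\le2n(1+\kappa q_{-j})$.

Fix $B\in\{I,B_\tau\}$ and put $h_j=w_j^\top B(I-Q_{-j}K)w_j$. Over the randomness of $w_j$:

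- $h_j$ has mean $f_{-j}(B)/n$ and variance at most $C\nu(1+q_{-j})$;
- $d_j$ has mean $f_{-j}(K)/n+\epsilon$ and variance at most $C\nu$.

By Step 1,
$$\Big|\frac{h_j}{d_j}-\frac{f(B)}{f(K)}\Big|\le\frac{|h_j-\mathbb E_jh_j|+C|d_j-\mathbb E_jd_j|+C/n}{d_j}.$$
Set $\hat\tau=m/f(K)\le1/c$. Sum over $j$, and use (14), (15), $\mathcal G\subset\mathcal G_j$ and Cauchy–Schwarz. This gives
$$\mathbb E\Big[1_{\mathcal G}\frac{|\operatorname{tr}(BQ)-\hat\tau f(B)|}{n\sqrt{1+q}}\Big]\le C\sqrt\nu,\qquad\mathbb E\big[1_{\mathcal G}\operatorname{tr}(A+\epsilon I)^{-1}\big]\le Cn .$$
By Markov's inequality, with probability at least $\mathbb P(\mathcal G)-C\nu^{1/4}$, both choices of $B$ satisfy
$$|\operatorname{tr}(BQ)-\hat\tau f(B)|\le\nu^{1/4}n\sqrt{1+q}, \tag{16}$$
and also $\operatorname{tr}(A+\epsilon I)^{-1}\le n^{3/2}$.

*Step 4: Conclusion.* Work on this event. Taking $B=I$ in (16) shows that $q\le C$. Taking $B=B_\tau$ and using (13) then gives
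$$(\tau-\hat\tau)f(B_\tau)\ge(\theta-C\nu^{1/4})n>0$$
for small $\nu$. So $\hat\tau\le\tau$. Since $f(I)\le n-m+1$, we obtain
$$\operatorname{tr}Q\le\tau(n-m+1)+C\nu^{1/4}n .$$
Finally, $A+\epsilon I\succeq n^{-3/2}I$, so $A\succeq(1-n^{-1/2})(A+\epsilon I)$. Hence $A$ is invertible and
$$\operatorname{tr}(S^\top A^{-1}S)\le(1-n^{-1/2})^{-1}\operatorname{tr}Q .$$
Take $s$ large, and then $n$ large. ∎

### C.4 Proofs of Theorems 4.2 and 5.1 and Proposition 6.1

Given $t>r(\gamma)$, choose $\tau>\tau(\gamma)$ with
$$\alpha^2(1-\gamma)+\sigma^2\tau(\phi^{-1}-\gamma)<t .$$
Then choose $\kappa\ge1$ with $(1+\tau\kappa)^{-1}<(g(\tau)-\gamma)/2$. Let $K_\kappa$ be $K$ with its eigenvalues capped at $\kappa$.

Since $K$ has at most $p$ nonzero eigenvalues, capping lowers $\operatorname{tr}[\tau K(I+\tau K)^{-1}]$ by at most $p/(1+\tau\kappa)$. By Lemma C.1, $K_\kappa$ satisfies the trace condition of Lemma C.3 with $\theta=\phi(g(\tau)-\gamma)/4$, with probability tending to one uniformly in $P$.

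For the sparse sketch, we also need to bound $U(K_\kappa)$. Under Assumption 2, $K_{ii}=1$. Since $K_\kappa\succeq K(I+K)^{-1}$, Cauchy–Schwarz gives
$$1=K_{ii}^2\le(K_\kappa)_{ii}\,(K+K^2)_{ii}=(K_\kappa)_{ii}\Big(2+\sum_{l\ne i}K_{il}^2\Big).$$
Given $x_i$, the terms $K_{il}^2$ are independent, lie in $[0,1]$, and have mean $x_i^\top\Sigma x_i/p^2\le C_1/p$. Therefore $\mathbb EU(K_\kappa)\le C$ uniformly in $P$, and $U(K_\kappa)\le2C/\eta$ with probability at least $1-\eta/2$.

Now condition on $X$ and apply Lemma C.3 to $K_\kappa$, with a sufficiently small tolerance. Since $SKS^\top\succeq SK_\kappa S^\top$, Lemma 3.1(i) gives the claims for Gaussian and sparse sketches. The Gaussian argument used only (3). Haar and Gaussian sketches have the same distribution of row spaces, so Lemma 3.1(i) gives the Haar case as well. ∎

### C.5 Proof of Proposition 6.2

Put $\tau=\mathrm{SNR}^2$. In an eigendirection of $M$ with eigenvalue $\mu$, the squared bias and variance sum to $\alpha^2/(p(1+\tau\mu))$. By Lemma C.1, the risk is at most $\alpha^2\mathbb E(1+\tau N)^{-1}+o_P(1)$. Finally,
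$$\alpha^2\,\mathbb E\frac1{1+\tau N}\le\alpha^2e^{-1/\phi}+2\sigma^2\,\mathbb E\frac1{N+1}\le\alpha^2e^{-1/\phi}+2\sigma^2\phi,$$
which is the stated bound. ∎
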